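# Expressive power of real and complex local quantum circuits for probabilistic modeling

Claude

*Autonomous unpublished manuscript*

*an exact trade-off between depth and likelihood*

## Abstract

Local quantum circuits with hidden qudits define probabilistic models that are locally purified states (LPS). Glasser, Sweke, Pancotti, Eisert and Cirac showed that restricting an LPS to real tensors at most doubles its rank. We determine the cost of this restriction when the resource is circuit depth. Consider a constant-depth complex circuit on a line of $N$ sites, modeled by a real circuit of depth $D$ with hidden qudits of any dimension. The worst-case total variation error is exactly $1-2^{-k}$ and the worst-case Kullback–Leibler divergence is exactly $k$ bits, where $k=\max(0,\lfloor N/(4D)-1/2\rfloor)$. This holds at all depths except within a constant number of layers of a jump. In particular, real depth $N/6+O(1)$ always suffices for exact sampling, while at depth $N/6$ the error can be arbitrarily close to $1/2$. The hard distributions come from circuits of depth two without hidden qudits, and all their tensor-network ranks are bounded. For long chains of binary variables, the worst-case loss is asymptotically $1/(4D)$ bits per variable.

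## 1 Introduction

Many probabilistic models guarantee non-negativity by squaring an amplitude. Examples are Born machines built from tensor networks [2] or from quantum circuits [3]. The amplitude can be real or complex, and it is natural to ask how much this choice affects the distributions that can be represented efficiently.

Glasser et al. [1] answered this question in terms of tensor-network ranks, and their analysis has since been extended to probabilistic circuits [4]. The answer depends on the presence of hidden degrees of freedom:

- **Born machines** have none, and complex tensors can reduce their rank by an unbounded factor.
- **Locally purified states** have a hidden index at every site, and complex tensors reduce their rank by a factor of at most two.

They also showed that local quantum circuits with hidden qudits are LPS, and proposed carrying results on LPS over to these circuits. The rank available to a circuit grows exponentially with its depth, so the factor of two suggests that real gates should cost a constant number of extra layers.

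We prove that they cost $N/6$ layers, and we find the optimal error at smaller depths. The error is a staircase: one further bit of log-likelihood is lost at each of the depths $N/6$, $N/10$, $N/14$, and so on. The upper bound is a simulation that applies to every complex circuit. The matching lower bound is unconditional, uses explicit distributions, and allows the real circuit arbitrary gates on hidden qudits of arbitrary dimension.

Section 2 defines the models, and Section 3 relates them to earlier work. Section 4 states the results and describes the hard distributions. Complete proofs are given in the supplementary material.

## 2 Circuit models of probability distributions

Consider $N$ sites on a line. Each carries a visible qudit of dimension $d$ and a hidden qudit of dimension $\mu$. A *gate* is a unitary on one site or on two neighboring sites. A *layer* is a set of gates on disjoint sites, and the *depth* is the number of layers. A circuit acts on $|0\cdots0\rangle$, and its *output distribution* is obtained by measuring the visible qudits in the computational basis. The circuits of ref. [1] take this form when each visible qudit is grouped with its hidden neighbor.

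We compare two classes of distributions.

1. **Complex circuits ($\mathcal C_t$):** output distributions of circuits of depth $t$, with any finite $d$ and $\mu$.
2. **Real circuits ($\mathcal R_D$):** output distributions of circuits of depth $D$ whose gates are real orthogonal matrices, with any finite $d$ and $\mu$.

Errors are measured by the total variation distance $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and by the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$, which is the expected loss in log-likelihood. Logarithms are in base two. The worst-case errors of real circuits on $N$ sites are

$$
\Delta_{\rm TV}=\sup_{P\in\mathcal C_t}\ \inf_{Q\in\mathcal R_D}\mathrm{TV}(P,Q),\qquad
\Delta_{\rm KL}=\sup_{P\in\mathcal C_t}\ \inf_{Q\in\mathcal R_D}\mathrm{KL}(P\|Q),
$$

where $Q$ has the same alphabet as $P$.

## 3 Relationship to tensor networks and quantum networks

### 3.1 Ranks do not determine depth

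Ref. [1] considers six ranks: the real and non-negative TT-ranks, the real and complex Born-ranks, and the real and complex puri-ranks. For fixed $d$, $\mu$ and $t$, every $P\in\mathcal C_t$ has bounded complex puri-rank. Its real puri-rank is at most twice as large [1, Proposition 3]. Puri-ranks therefore give no growing lower bound on real depth. For our hard distributions all six ranks are bounded, so they are also hidden Markov models and real Born machines of constant rank.

### 3.2 Real and complex quantum theory

One extra qubit suffices to simulate complex gates by real ones [5]. Separated parties can do the same if they share an entangled reference frame [6], and real amplitudes suffice in bipartite Bell experiments [6, 7]. Renou et al. [8] showed that real simulation fails in an entanglement-swapping network with independent sources. Sarkar et al. [9] obtained gaps that grow with the number of parties. Batle et al. [10] found the optimal ratio $\pi/2$ for two-source correlation witnesses with binary outcomes, as well as exponentially growing ratios with many sources.

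In those results the sources are fixed and the measurement settings are supplied from outside. A generative model has no inputs. It chooses its own settings, can correlate them with nearby outcomes, and can place its entanglement anywhere. This freedom determines the positions of our thresholds.

For shallow circuits, sampling separations are known between quantum and classical gates [11]. They are also known between fixed algebraic gate sets, at depths up to order $\log\log N$ [12]. Vasconcelos [13] gives depth-preserving real simulations for several decision classes, and notes that her result for bounded-arity gates does not cover joint output distributions.

Our proofs use several known ideas besides those of refs. [6–8]. Bravyi et al. [14] played the Mermin–Peres magic square [15] across a chain of entanglement swaps, and Fritz [16] treated measurement settings as outputs. Deriving anticommutation from the magic square is standard in self-testing [17]. Our conditioning argument follows parallel repetition theorems for games with independent questions [18]. The sharp constants come from an overlap bound for real states (Lemma 3), a staggered arrangement of tests, and a simulation that needs reference frames on only half of the line.

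## 4 Expressive power of real circuits

We first state what real circuits can achieve.

**Proposition 1.** *Let $t\ge1$, $k\ge0$, $D\ge3t$ and $N\le(4k+6)(D-2t)$. For every $P\in\mathcal C_t$ there is a $Q\in\mathcal R_D$ with $Q\ge2^{-k}P$ entrywise. In particular, $\mathrm{TV}(P,Q)\le1-2^{-k}$ and $\mathrm{KL}(P\|Q)\le k$.*

The main result is that neither the errors nor the thresholds can be improved.

**Proposition 2.** *For every $k\ge1$ and $\varepsilon>0$ there are $d$ and $r$ such that, for every $N\ge4k+2$, there is a distribution $P$ on $N$ variables of dimension $d$ with the following properties.*

1. *It is the output distribution of a complex circuit of depth two without hidden qudits.*
2. *Its six tensor-network ranks are at most $r$.*
3. *If $N\ge(4k+2)D$, then for every $Q\in\mathcal R_D$ there is an event $\mathcal E$ with $P(\mathcal E)\ge1-\varepsilon$ and $Q(\mathcal E)\le2^{-k}+\varepsilon$.*

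Together these give the worst-case errors, which are summarized in Table 1.

**Proposition 3.** *Let $t\ge2$ and $D\ge3t$. If $N\le6(D-2t)$, then $\Delta_{\rm TV}=\Delta_{\rm KL}=0$. If $k\ge1$ and $(4k+2)D\le N\le(4k+6)(D-2t)$, then*

$$
\Delta_{\rm TV}=1-2^{-k},\qquad \Delta_{\rm KL}=k .
$$

**Table 1:** Worst-case errors for fixed $t$ and $N/D$, and large $D$.

| $N/D$ | $(0,6)$ | $[6,10)$ | $[10,14)$ | $[4k+2,4k+6)$ |
|---|---|---|---|---|
| $\Delta_{\rm TV}$ | $0$ | $1/2$ | $3/4$ | $1-2^{-k}$ |
| $\Delta_{\rm KL}$ (bits) | $0$ | $1$ | $2$ | $k$ |

A single target can exhibit any fixed number of these steps, to any fixed accuracy. It suffices to take the sitewise product of the distributions in Proposition 2 for several values of $k$.

Large alphabets are not essential, and the loss is extensive even for circuits of fixed depth on qubits.

**Proposition 4.** *For every $\varepsilon>0$ there are constants $t$ and $c$ such that the following holds whenever $D\ge c$ and $N\ge cD$. Some complex circuit of depth $t$ on $N$ qubits, without hidden qudits, has an output distribution $P$ for which every $Q\in\mathcal R_D$ satisfies*

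$$
\mathrm{KL}(P\|Q)\ge(1-\varepsilon)\frac N{4D},\qquad
1-\mathrm{TV}(P,Q)\le2^{-(1-\varepsilon)N/(4D)} .
$$

Proposition 1 with $k=\lfloor N/(4D-8t)\rfloor$ shows that the constant $4$ is optimal in both bounds.

### 4.1 The hard distributions

A *context* is a set of three commuting non-identity Pauli operators on two qubits. There are 15 contexts. The operators in a context $x$ multiply to $s(x)\mathbb 1$, where $s(x)=\pm1$. Fix a joint eigenbasis $e_{x,1},\dots,e_{x,4}$, and let $\alpha_{x,g}(a)$ be the eigenvalue of $g\in x$ on $e_{x,a}$.

For $b\in\mathbb F_2^4$ let $W_b=X^{b_1}Z^{b_2}\otimes X^{b_3}Z^{b_4}$, and define signs by $W_bg=\chi_g(b)\,gW_b$. Each $\chi_g$ is a character of $\mathbb F_2^4$, and

$$
\chi_g\chi_{g'}\chi_{g''}=1\quad\text{whenever } gg'g''\propto\mathbb 1. \tag{1}
$$

A *wire* on an interval of sites is the following experiment.

- Every bond of the interval carries the state $\Phi=\frac12\sum_{s=1}^4|s\rangle|s\rangle$.
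- Every interior site $w$ measures its two halves in the basis $\{(W_b\otimes\mathbb 1)\Phi\}_b$ and outputs the result $b^{(w)}$.
- The left end picks a uniform context $x$, measures in the basis $\{e_{x,a}\}_a$, and outputs $(x,a)$.
- The right end picks a uniform context $y$, measures in the conjugate basis $\{\overline{e_{y,c}}\}_c$, and outputs $(y,c)$.

With $\ell$ interior sites and $b=\sum_wb^{(w)}$, contracting the chain gives the outcome probability

$$
\frac{|\langle e_{x,a}|W_b|e_{y,c}\rangle|^2}{15^2\cdot4\cdot16^{\ell}}. \tag{2}
$$

Every outcome of non-zero probability therefore passes the *test*

$$
\alpha_{x,g}(a)\,\chi_g(b)\,\alpha_{y,g}(c)=1\qquad\text{for all }g\in x\cap y. \tag{3}
$$

A *bundle* consists of $n$ independent wires on the same interval. The distribution $P_{k,n,L}$ consists of $k$ independent bundles, where bundle $j$ runs from site

$$
u_j=(4j-4)L+1\quad\text{to site}\quad v_j=(4j+2)L. \tag{4}
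$$

Each bundle has length $6L$, and consecutive bundles overlap on $2L$ sites. Unused registers output zero.

### 4.2 Origin of the staircase

A real circuit can implement complex gates on an interval once the sites agree on the sign of $i$. In depth $D$, such a reference frame spreads over $2D$ sites. Independent frames agree with probability $1/2$.

Between two frames lies an interval of $2D$ sites that needs none. Its outputs can be sampled at its center, and the state they leave on its two boundaries has a real Schmidt form. Thus $k+1$ frames serve $2k+3$ intervals, or $(4k+6)D$ sites.

Conversely, passing all tests in a bundle forces its first and last thirds to agree on a frame. When $L\ge D$ these regions are independent. We show that the tests then pass with probability at most about $1/2$, even after conditioning on all later bundles passing.

## 5 Conclusion

The factor of two between real and complex LPS has no counterpart for circuit depth. In the worst case a real circuit loses one bit of log-likelihood for every $4D$ sites, whatever the dimension of its hidden qudits. The loss occurs on distributions that are easy for every factorization in ref. [1].

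The simulation in Proposition 1 uses a hidden dimension that grows exponentially with $D$. With only one extra hidden qubit per site, a simpler construction loses at most $N/(2D-2t)$ bits (Section A). The optimal constant at bounded hidden dimension is therefore determined here only up to a factor of two.

# Supplementary material

## A Simulation by real circuits

**Proof of Proposition 1.** Put $L=D-2t\ge t$. We may assume $N=(4k+6)L$. Otherwise we append idle sites, and afterwards merge them into the hidden qudit of the last original site. Divide the line into intervals of $2L$ sites,

$$
\mathcal S_0,\ \mathcal F_1,\ \mathcal S_1,\ \dots,\ \mathcal F_{k+1},\ \mathcal S_{k+1}.
$$

The *margins* of $\mathcal S_j$ are the $t$ sites on each side of it. All margins are disjoint.

*Decomposing the circuit.* Consider the smallest set of gates that contains every gate touching $\mathcal S_j$ and, with each gate, every earlier gate sharing a site with it. These gates form a circuit $V_j$ supported on $\mathcal S_j$ and its margins. The full circuit equals $U'\bigotimes_jV_j$, where $U'$ has depth at most $t$ and each of its gates lies inside one $\mathcal F_j$.

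Expand $V_j|0\rangle$ in the computational basis $|z\rangle$ of all visible and hidden qudits of $\mathcal S_j$. For each $z$, take a Schmidt decomposition between the two margins:

$$
V_j|0\rangle=\sum_{z,s}\lambda_{z,s}\ E_z|s\rangle\otimes|z\rangle\otimes E'_z|s\rangle .
$$

Here $\lambda_{z,s}\ge0$, and $E_z,E'_z$ are unitaries on the margins. For the two outer intervals, $s$ takes one value and the missing margin is omitted. The unit vector

$$
\Theta_j=\sum_{z,s}\lambda_{z,s}\,|z,s\rangle\otimes|z\rangle\otimes|z,s\rangle
$$

is real. We place its two extra registers in the hidden qudits of the end sites of $\mathcal S_j$.

We also give each site of $\mathcal F_j$ a hidden *frame qubit*. With $|{\pm i}\rangle=(|0\rangle\pm i|1\rangle)/\sqrt2$, the unit vector

$$
\Omega=\big(|{+i}\rangle^{\otimes2L}+|{-i}\rangle^{\otimes2L}\big)/\sqrt2
$$

is real. This is the reference frame of ref. [6].

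*A complex circuit of depth $D$.* Any real unit vector on $2L$ sites can be prepared in $L$ real layers. One gate prepares all its registers in the hidden qudits of the two central sites, and $L-1$ layers of swaps carry them outwards. We proceed in three stages.

1. In $L$ layers, prepare $\Theta_j$ on each $\mathcal S_j$ and $\Omega$ on each $\mathcal F_j$.
2. In one layer, move every register $|z,s\rangle$ into the adjacent margin and apply $\sum_z|z\rangle\langle z|\otimes E_z$, or its analogue with $E'_z$. In $t-1$ further layers, distribute the $s$ register over the sites of the margin.
3. In $t$ layers, apply $U'$.

The total depth is $L+2t=D$. After stage 2 the state is $\bigotimes_jV_j|0\rangle$, together with hidden copies of the labels $z$ and the untouched frames. Since $U'$ does not act on any $\mathcal S_j$, these copies do not change the output distribution. It is therefore $P$.

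*Making the gates real.* Every non-real gate $G$ occurs after stage 1 and touches exactly one interval $\mathcal F_j$. Using a frame qubit at one of its sites, replace it by

$$
G\otimes|{+i}\rangle\langle{+i}|+\overline G\otimes|{-i}\rangle\langle{-i}|. \tag{S1}
$$

This unitary equals its complex conjugate, so the new circuit is real.

After stage 1, the frame qubits act only as controls. The output distribution $Q$ is thus a uniform mixture over $2^{k+1}$ sign patterns, where a minus sign conjugates the gates belonging to the corresponding $\mathcal F_j$. The all-plus pattern gives $P$. The all-minus pattern conjugates the entire final state, so it also gives $P$. Hence $Q\ge2^{-k}P$. ∎

**One extra hidden qubit.** The isometry $|{\pm i}\rangle\mapsto|{\pm i}\rangle|{\pm i}\rangle$ is real, and $|0\rangle=(|{+i}\rangle+|{-i}\rangle)/\sqrt2$. A frame on up to $2(D-t)$ sites can therefore be grown in $D-t$ layers using only frame qubits. Cover the line with $q=\lceil N/(2D-2t)\rceil$ frames and apply (S1) to the original circuit. This gives $Q\ge2^{1-q}P$, which is the bound quoted in Section 5.

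## B Lower bounds for real circuits

All vectors in this section are real. We write $\psi_A$ for the reduced state of $\psi$ on $A$. A state on the line has *range* $\ell$ if $\psi_{AC}=\psi_A\otimes\psi_C$ for all sets of sites $A,C$ at distance at least $\ell$.

Proposition 2 follows from Lemmas 1–5. The first two are standard.

**Lemma 1.** *The output state of a circuit of depth $D$ has range $2D$.*

*Proof.* Take observables on two sets at distance at least $2D$, and conjugate them by the layers in reverse order. Each layer reduces the distance between their supports by at most two. Before each of the $D$ steps the distance is therefore at least two, so no gate meets both supports and they remain disjoint. The expectation in $|0\cdots0\rangle$ then factorizes. ∎

**Lemma 2.** *Let $\xi,\zeta$ be real vectors on $A\otimes E$, with reduced operators $\rho,\sigma$ on $E$. There is an orthogonal matrix $U$ on $A$ with $\|\xi-U\zeta\|^2\le\|\rho-\sigma\|_1$.*

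*Proof.* View the vectors as matrices with rows indexed by $A$. A real singular value decomposition of $\xi\zeta^{\mathsf T}$ gives

$$
\min_U\|\xi-U\zeta\|^2=\operatorname{tr}\rho+\operatorname{tr}\sigma-2\|\xi\zeta^{\mathsf T}\|_1 .
$$

By polar decomposition, $\|\xi\zeta^{\mathsf T}\|_1=\|\sqrt\rho\sqrt\sigma\|_1\ge\operatorname{tr}\sqrt\rho\sqrt\sigma$. The minimum is thus at most $\|\sqrt\rho-\sqrt\sigma\|_2^2$. The Powers–Størmer inequality [19] bounds this by $\|\rho-\sigma\|_1$. ∎

### B.1 A single wire

Split the line into regions $A,B,C$, with the left end of a wire in $A$ and its right end in $C$. Write $b=b_A+b_B+b_C$ for the contributions of the three regions. Then $(x,a,b_A)$, $b_B$ and $(y,c,b_C)$ are functions of the basis labels of $A$, $B$ and $C$, respectively. Symbols that the target never outputs are decoded in any fixed way.

Let $\Pi_x$ and $\Pi'_y$ project onto the left context $x$ and the right context $y$. Put

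$$
\phi^x_{BC}=\operatorname{tr}_A(\Pi_x\phi\phi^{\mathsf T}),\qquad
\phi^y_{AB}=\operatorname{tr}_C(\Pi'_y\phi\phi^{\mathsf T}).
$$

**Lemma 3.** *Let $\phi$ be a real unit vector that fails the test (3) with probability at most $\eta$. Suppose that, for all $x$ and $y$,*

$$
\|15\phi^x_{BC}-\phi_{BC}\|_1\le\eta,\qquad\|15\phi^y_{AB}-\phi_{AB}\|_1\le\eta. \tag{S2}
$$

*Then every real unit vector $\psi$ with $\psi_{AC}=\psi_A\otimes\psi_C$ satisfies*

$$
|\langle\phi,\psi\rangle|\le1/\sqrt2+360\sqrt\eta .
$$

*Proof.* **Observables.** Lemma 2 gives orthogonal matrices $U_x$ on $A$ and $V_y$ on $C$ with

$$
\|\sqrt{15}\,\Pi_x\phi-U_x\phi\|\le\sqrt\eta,\qquad\|\sqrt{15}\,\Pi'_y\phi-V_y\phi\|\le\sqrt\eta .
$$

Consequently,

$$
\|15\,\Pi_x\Pi'_y\phi-U_xV_y\phi\|\le(\sqrt{15}+1)\sqrt\eta\le5\sqrt\eta. \tag{S3}
$$

For fixed contexts containing $g$, define diagonal sign matrices on $A$, $B$ and $C$ by

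$$
\hat a_{x,g}=\alpha_{x,g}(a)\chi_g(b_A),\qquad\hat b_g=\chi_g(b_B),\qquad\hat c_{y,g}=\alpha_{y,g}(c)\chi_g(b_C).
$$

The subscripts $x,y$ are parameters here, and are not read from the state. Set

$$
R_{x,g}=U_x^{\mathsf T}\hat a_{x,g}U_x\,\hat b_g,\qquad S_{y,g}=V_y^{\mathsf T}\hat c_{y,g}V_y .
$$

These are symmetric orthogonal matrices, and every $R$ commutes with every $S$. For fixed $x$, the three matrices $R_{x,g}$ commute, and by (1) their product is $s(x)\mathbb 1$. Likewise, the three matrices $S_{y,g}$ commute and have product $s(y)\mathbb 1$.

Let $g\in x\cap y$. On the range of $\Pi_x\Pi'_y$, the sign $\hat a_{x,g}\hat b_g\hat c_{y,g}$ is negative only on outcomes that fail the test. Hence $\|(1-\hat a_{x,g}\hat b_g\hat c_{y,g})\Pi_x\Pi'_y\phi\|\le2\sqrt\eta$. With (S3), this gives

$$
\|R_{x,g}\phi-S_{y,g}\phi\|=\|(1-\hat a_{x,g}\hat b_g\hat c_{y,g})U_xV_y\phi\|\le\delta:=40\sqrt\eta. \tag{S4}
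$$

**Anticommutation.** Let $(\sigma,\tau,\upsilon)$ be any ordering of $(X,Y,Z)$, and consider the magic square

$$
\begin{matrix}
\sigma\otimes\mathbb 1&\mathbb 1\otimes\sigma&\sigma\otimes\sigma\\
\mathbb 1\otimes\tau&\tau\otimes\mathbb 1&\tau\otimes\tau\\
\sigma\otimes\tau&\tau\otimes\sigma&\upsilon\otimes\upsilon .
\end{matrix}
$$

Its rows and columns are contexts. The last column has sign $-1$, and all others have sign $+1$. For the entry in position $(i,j)$, write $R_{ij}$ for its observable in the row context and $S_{ij}$ for its observable in the column context. Then

$$
\begin{aligned}
R_{11}R_{22}\phi&\approx R_{11}S_{22}\phi=R_{13}S_{32}R_{12}S_{12}\phi\approx R_{13}S_{32}\phi\\
&\approx R_{13}R_{32}\phi=R_{13}R_{33}R_{31}\phi\approx S_{31}S_{33}S_{13}\phi=-S_{31}S_{23}\phi\\
&\approx-S_{31}R_{23}\phi=-R_{22}S_{11}R_{21}S_{21}\phi\approx-R_{22}S_{11}\phi\approx-R_{22}R_{11}\phi .
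\end{aligned}
$$

The fourth approximation uses (S4) three times, and each of the other six uses it once.

Let $R_\sigma$ and $S_\sigma$ be the observables of $\sigma\otimes\mathbb 1$ in the context $\{\sigma\otimes\mathbb 1,\mathbb 1\otimes\sigma,\sigma\otimes\sigma\}$. Since $R_{11}=R_\sigma$ and $R_{22}=R_\tau$, we have shown

$$
\|(R_\sigma R_\tau+R_\tau R_\sigma)\phi\|\le9\delta. \tag{S5}
$$

Replacing $R_\upsilon\phi$ by $S_\upsilon\phi$ and commuting $S_\upsilon$ to the left also gives

$$
\|(R_\sigma R_\tau+R_\tau R_\sigma)R_\upsilon\phi\|\le11\delta. \tag{S6}
$$

**The frame.** Put $J=R_XR_YR_Z$ and $O=S_ZS_YS_X$. The factors on $B$ in $J$ cancel by (1), so $J$ acts only on $A$. The matrix $O$ acts only on $C$. Three applications of (S4) give $\|J\phi-O\phi\|\le3\delta$.

Reorder the factors of $J$ along $XYZ\to XZY\to ZXY\to ZYX$. Using (S5), (S6) and (S5) in turn, we obtain $\|(J+J^{\mathsf T})\phi\|\le29\delta$. The antisymmetric matrix $K=(J-J^{\mathsf T})/2$ therefore satisfies

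$$
\|K\|\le1,\qquad\|O^{\mathsf T}K\phi-\phi\|\le18\delta. \tag{S7}
$$

**The overlap.** Since $\psi_A$ is real and symmetric, $\operatorname{tr}(\psi_AK)=0$. The product assumption then gives $\langle\psi,K^{\mathsf T}O\psi\rangle=0$, so $\|\psi+K^{\mathsf T}O\psi\|\le\sqrt2$. By (S7),

$$
2|\langle\phi,\psi\rangle|\le|\langle\phi,\psi+K^{\mathsf T}O\psi\rangle|+18\delta\le\sqrt2+18\delta .
$$

Since $9\delta=360\sqrt\eta$, the lemma follows. ∎

### B.2 A bundle of wires

For a bundle, let $\mathbf x$ and $\mathbf y$ be the strings of $n$ contexts at its two ends. Let $Q$ be the distribution obtained by measuring a real unit vector $\psi$. Given $M\ge1$, call $\mathbf x$ *typical* if $Q(\mathbf x)\le M15^{-n}$, and similarly for $\mathbf y$. The bundle *accepts* if both strings are typical and all $n$ tests pass.

**Lemma 4.** *For every $0<\theta<1$ and $M\ge1$ there is an $n$ with the following property. Suppose that, for all $\mathbf x$ and $\mathbf y$,*

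$$
\psi_{AC}=\psi_A\otimes\psi_C,\qquad\psi^{\mathbf x}_{BC}=Q(\mathbf x)\psi_{BC},\qquad\psi^{\mathbf y}_{AB}=Q(\mathbf y)\psi_{AB}. \tag{S8}
$$

*Then the event $\mathcal E$ that the bundle accepts satisfies, for every event $F$ determined by $C$,*

$$
Q(\mathcal E\cap F)\le\tfrac12Q(F)+\theta .
$$

*Proof.* Choose $\eta>0$ with $(1/\sqrt2+360\sqrt\eta)^2\le1/2+\theta$, and set

$$
h=\log\frac M\theta+\frac{\ln(1/\theta)}{\eta}\log960,\qquad n=\lceil900h/\eta^2\rceil .
$$

We may assume $Q(\mathcal E\cap F)>\theta$.

**Conditioning on a few wires.** For $I\subseteq\{1,\dots,n\}$, let $\mathcal E_I$ be the event that $F$ occurs, both strings are typical, and the wires in $I$ pass. Every such event has probability greater than $\theta$.

Start from $I=\emptyset$. While some wire fails with probability greater than $\eta$ conditioned on $\mathcal E_I$, add it to $I$. Each addition multiplies $Q(\mathcal E_I)$ by less than $1-\eta$, so the process stops with $|I|\le\ln(1/\theta)/\eta$.

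Let $p=Q(\mathcal E_I)$, and let $\phi$ be the normalized projection of $\psi$ onto $\mathcal E_I$. This vector is real, and in it each wire fails with probability at most $\eta$.

**The contexts remain almost private.** The data $z=(y_i,c_i,b_{C,i})_{i\in I}$ take at most $960^{|I|}$ values. The projector onto $\mathcal E_I$ has the form $\sum_z\Gamma_z\otimes\Lambda_z$. Here $\Gamma_z$ is a diagonal projector on $AB$, and $\Lambda_z$ projects onto the labels of $C$ that have data $z$, lie in $F$, and have typical $\mathbf y$. The $\Lambda_z$ are mutually orthogonal, so

$$
\phi^{\mathbf y}_{AB}
=\frac1p\sum_z\Gamma_z\operatorname{tr}_C\!\big(\Lambda_z\Pi'_{\mathbf y}\psi\psi^{\mathsf T}\big)\Gamma_z
\ \preceq\ 15^{-n}\,\frac Mp\sum_z\Gamma_z\psi_{AB}\Gamma_z .
$$

For typical $\mathbf y$ the inequality follows from (S8). For other $\mathbf y$ the left side vanishes.

The last sum does not depend on $\mathbf y$ and has trace at most $960^{|I|}$. Let $\pi$ be the uniform state on the 15 contexts. There is then a state $\rho$ on $AB$ such that

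$$
\omega:=\sum_{\mathbf y}|\mathbf y\rangle\langle\mathbf y|\otimes\phi^{\mathbf y}_{AB}\ \preceq\ 2^h\,\pi^{\otimes n}\otimes\rho .
$$

Write $\mathrm{KL}$ also for quantum relative entropy, and $H$ for von Neumann entropy. Operator monotonicity of the logarithm gives

$$
h\ge\mathrm{KL}(\omega\|\pi^{\otimes n}\otimes\rho)\ge n\log15-H(\mathbf y|AB)_\omega .
$$

By strong subadditivity, $H(\mathbf y|AB)\le\sum_iH(y_i|AB)$. Therefore

$$
\sum_{i=1}^n\mathrm{KL}(\omega_{y_iAB}\|\pi\otimes\phi_{AB})\le h .
$$

The same argument applies to $\mathbf x$ and $BC$, with the condition $F$ now included in the projectors $\Gamma_z$.

For some wire $i$, both relative entropies are thus at most $2h/n$. Pinsker's inequality bounds the corresponding trace norms by $2\sqrt{h/n}$. Since $30\sqrt{h/n}\le\eta$, this wire satisfies (S2).

**Applying Lemma 3.** Let $\psi'$ be the normalized projection of $\psi$ onto $F$. It is real, and its reduced state on $AC$ is still a product because the projection acts only on $C$. Lemma 3 gives

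$$
\frac p{Q(F)}=\langle\phi,\psi'\rangle^2\le\frac12+\theta .
$$

Since $Q(\mathcal E\cap F)\le p$, the claim follows. ∎

### B.3 Staggered bundles

**Lemma 5.** *For every $k\ge1$ and $0<\varepsilon<1$ there is an $n$ such that the following holds for every $L$. Let $Q$ be obtained by measuring a real state of range $2L$, on any line containing the sites $1,\dots,(4k+2)L$. Then some event $\mathcal E$ determined by these sites satisfies*

$$
P_{k,n,L}(\mathcal E)\ge1-\varepsilon,\qquad Q(\mathcal E)\le2^{-k}+\varepsilon .
$$

*Proof.* Take $n$ from Lemma 4 with $\theta=\varepsilon/2$ and $M=2k/\varepsilon$. Let $\mathcal E$ be the event that all $k$ bundles accept, with typicality defined by $Q$.

Under $P_{k,n,L}$ all tests pass, and each of the $2k$ context strings is uniform. At most a fraction $1/M$ of the strings at any end are atypical. Hence $P_{k,n,L}(\mathcal E)\ge1-\varepsilon$.

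For bundle $j$, use the regions

$$
A=\{w\le(4j-2)L\},\qquad B=\{(4j-2)L<w\le4jL\},\qquad C=\{w>4jL\}.
$$

By (4), the distances from $A$ to $C$, from $u_j$ to $B\cup C$, and from $v_j$ to $A\cup B$ are all at least $2L$. Thus (S8) holds. Moreover, all later bundles lie inside $C$, because $u_{j+1}=4jL+1$.

Let $q_j$ be the probability under $Q$ that bundles $j,\dots,k$ all accept, with $q_{k+1}=1$. Lemma 4 gives $q_j\le q_{j+1}/2+\theta$. Therefore $Q(\mathcal E)=q_1\le2^{-k}+2\theta$. ∎

**Proof of Proposition 2.** We may assume $\varepsilon<1$. Take $P=P_{k,n,L}$, with $n$ from Lemma 5 and $L=\lfloor N/(4k+2)\rfloor$. Each site meets at most $2n$ wires, and each wire needs at most six qubits per site. We can therefore take $d=2^{12n}$.

For property 1, the first layer prepares the states $\Phi$ on alternate bonds, and the second prepares them on the remaining bonds. All other operations act on single sites and can be included in the second layer. These are the changes of measurement basis and, at the ends, the preparation of uniform superpositions of contexts that control them. Every qudit is measured.

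For property 2, the probability (2) is computed by a deterministic automaton that stores $x$, $a$ and the partial sum of the $b^{(w)}$, and applies a weight at the last site. It has 960 states. Replacing the weight by its square root computes the square root of (2). Both $P$ and $\sqrt P$ are thus non-negative matrix product states of rank at most $r=960^{2n}$. This bounds the non-negative TT-rank and the real Born-rank. The other four ranks are bounded by [1, Proposition 1].

For property 3, $N\ge(4k+2)D$ implies $L\ge D$, so Lemmas 1 and 5 apply. ∎

**Proof of Proposition 3.** The upper bounds are Proposition 1. For the lower bounds, apply the inequalities

$$
\mathrm{TV}(P,Q)\ge P(\mathcal E)-Q(\mathcal E),\qquad
\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-H_2(P(\mathcal E)) \tag{S9}
$$

to the event in Proposition 2, where $H_2$ is the binary entropy. Then let $\varepsilon\to0$. ∎

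### B.4 Binary variables

**Proof of Proposition 4.** Choose $k\ge4$ with $(k-3)/(k+1)\ge1-\varepsilon/2$. Take $n$ from Lemma 5 with error $2^{-k^2}$, and put $m=12n$.

Group the qubits into consecutive blocks of $m$, and set $L=\lceil D/m\rceil+1$. Blocks at distance at least $2L$ are at least $(2L-1)m\ge2D$ qubits apart. By Lemma 1, a real circuit of depth $D$ has range $2L$ when the blocks are regarded as sites.

Place independent copies of $P_{k,n,L}$ along the line, each followed by $2L$ idle blocks. There is room for

$$
q=\left\lfloor\frac N{(4k+4)(D+2m)}\right\rfloor
$$

copies. Every gate on two blocks decomposes exactly into a number of nearest-neighbor qubit gates that depends only on $m$ [20]. The resulting distribution $P$ therefore has a complex circuit whose depth $t$ depends only on $\varepsilon$.

Let $Q\in\mathcal R_D$, and let $P_i,Q_i$ be the marginals on copy $i$. The copies are mutually independent under $P$ by construction, and under $Q$ by the range condition. Lemma 5 gives events $\mathcal E_i$ with $P_i(\mathcal E_i)\ge1-2^{-k^2}$ and $Q_i(\mathcal E_i)\le2^{1-k}$.

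By (S9), $\mathrm{KL}(P_i\|Q_i)\ge k-3$. Monotonicity under marginalization and additivity for products then give

$$
\mathrm{KL}(P\|Q)\ge(k-3)q .
$$

Applying Hölder's inequality on $\mathcal E_i$ and on its complement, we also have

$$
\sum P_i^{1/k}Q_i^{1-1/k}\le Q_i(\mathcal E_i)^{1-1/k}+P_i(\mathcal E_i^{\rm c})^{1/k}\le2^{2-k}+2^{-k}\le2^{3-k}.
$$

Now $1-\mathrm{TV}(P,Q)=\sum\min(P,Q)$, and this sum can only increase under marginalization. Using $\min(u,v)\le u^{1/k}v^{1-1/k}$ on the product marginals gives

$$
1-\mathrm{TV}(P,Q)\le2^{-(k-3)q}.
$$

Finally, $(k-3)q\ge(1-\varepsilon)N/(4D)$ once $D$ and $N/D$ exceed a constant that depends only on $\varepsilon$. ∎
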